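# The price of the topological obstruction in shallow ReLU neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow confines a shallow ReLU network with scalar output to one connected component of an invariant set, because some "pathological" neurons can never change the sign of their output weight. We ask how many non-pathological neurons it takes to make this obstruction harmless when pathological ones are plentiful. For $N$ uniform random inputs in a cube of fixed dimension $d\ge3$, we find the threshold exponent
$$\gamma=\frac14+\frac{3}{4d}.$$
With $O(N^\gamma\log N)$ non-pathological neurons, every component interpolates all labels. With at most $N^{\gamma-\varepsilon}$, there are components in which, at any width, no network of polynomial size does appreciably better on random labels than the zero function. Gradient flow then stalls for a superpolynomial time. The upper bound comes from two different ways of building a quadratic out of ReLUs. The lower bound comes from a Markov-type inequality for networks with few negative output weights. We also show that inputs on a grid need only $\Theta(N^{1/d})$ non-pathological neurons, and that $k$ of them approximate Barron functions at the rate $k^{-2}$ in every dimension.

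## 1 Introduction

The rescaling symmetry of the ReLU gives every hidden neuron a quantity that gradient flow conserves. Nurisso, Leroy and Vaccarino [1] showed that the level sets of these quantities can be disconnected when the output is a scalar. A neuron whose output weight starts out larger than its input weights keeps the sign of that weight forever, so a trajectory may be trapped in a component that contains no optimum.

Counting components does not tell us how much is lost in them. The last experiment of [1] gives a hint: the loss appears to depend on the number of non-pathological neurons, and not on their share of the hidden layer. This suggests the question studied here. *If pathological neurons are available in any quantity, but may all have the same sign, how many non-pathological neurons does a task require?*

There are two natural guesses for a task with $N$ points. If the pathological neurons are useless, about $N$ others are needed. If instead they behave like an arbitrary convex function, one expects about $N^{1/d}$, the number of hyperplanes needed to cut the cube into $N$ cells. For random inputs and networks of reasonable size, both guesses are wrong.

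**Main contributions.**

1. We show that the threshold on $N$ random inputs is $N^{1/4+3/(4d)+o(1)}$ for networks of polynomial size, in every fixed dimension $d\ge3$ (Theorem 3).
2. We deduce that, below the threshold, gradient flow makes essentially no progress on random labels for a superpolynomial time (Corollary 2).
3. We prove that a bounded network with $k$ negative output weights is, on most of the domain, a function with $O(k)$ parameters plus a network of total weight about $k^2$ (Theorem 2).
4. We find the threshold $\Theta(N^{1/d})$ for inputs on a grid (Proposition 2), and the exact approximation rate $k^{-2}$ for nonconvex Barron targets (Theorem 1).

## 2 Related work

The conservation law is proved in [4]. Its topological consequences are developed in [1] for shallow networks and in [2] for general acyclic architectures, and different invariant sets are compared in [3]. These works show that a component can lose universality. They do not quantify the loss in terms of the number of non-pathological neurons.

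Memorization with unconstrained signs goes back to Baum [5]. Bubeck, Eldan, Lee and Mikulincer [6] fit arbitrary labels on points in general position with $4\lceil N/d\rceil$ ReLUs. This gives the best sufficient condition for our question that we know of, and it is linear in $N$. Networks without negative weights are not universal [7], and networks with few negative output weights are efficiently learnable under Gaussian inputs [8]. A polynomial bound on the size of the network, like the one in our lower bound, also appears in the law of robustness [9].

We borrow several ideas. Adding a quadratic to make a function convex is the standard device for differences of convex functions [10]. Piecewise linear interpolation of the square is central in [11], and the ridge representations we use are of the kind found in [12, 13]. The lower bound uses Cartan's covering argument [14] and the approximation of zonoids by zonotopes [15, 16], which Bach [17] brought to neural networks. Passing from sparse approximation to a sampling inequality is in the spirit of [18].

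## 3 Setup and preliminaries

The dimension $d\ge2$ is fixed, inputs lie in $\Omega=[0,1]^d$, and $C$ denotes a positive constant depending only on $d$, which may change from line to line. "With high probability" means with probability tending to 1 as $N\to\infty$.

### 3.1 The network and its invariant set

With $\sigma(z)=\max\{z,0\}$, consider the network with biases
$$f(x;\theta)=\sum_{j=1}^l W^{(2)}_j\,\sigma\big(W^{(1)}_jx+b^{(1)}_j\big)+b^{(2)}.$$
Gradient flow conserves the numbers $c_j=|W_j^{(1)}|^2+(b_j^{(1)})^2-(W_j^{(2)})^2$. Their common level set is the *invariant set* $\mathcal H(c)$. Neuron $j$ is *pathological* if $c_j<0$, and $l_-$ is the number of such neurons. The set $\mathcal H(c)$ has $2^{l_-}$ connected components, one for each choice of signs of the pathological output weights [1, Proposition 3 and Appendix E].

### 3.2 The functions available in a component

**Definition 1 (Reserve).** Let a component $\mathcal C$ have $p$ positive and $n$ negative pathological neurons. Its *reserve* is $k(\mathcal C)=\min\{p,n\}+(l-l_-)$.

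The smallest reserve among the components of $\mathcal H(c)$ is exactly the number $l-l_-$ of non-pathological neurons.

For a unit vector $v\in\mathbb R^{d+1}$, write $\ell_v(x)=v\cdot(x,1)$. Let $\mathcal F_k$ be the set of functions on $\Omega$ of the form
$$f=\text{affine}+\sum_a m_a|\ell_{v_a}|-\sum_{j=1}^k t_j|\ell_{w_j}|,\qquad m_a,t_j\ge0. \tag{1}$$
The first sum is finite, of any length. We call its terms *positive*, and those of the second sum *negative*.

**Proposition 1.** Let $\mathcal C$ have reserve $k$ and $p\ge n$. Every parameter in $\mathcal C$ computes a function in $\mathcal F_k$. Conversely, every function in $\mathcal F_k$ with at most $l_-/2-1$ positive terms is computed by a parameter in $\mathcal C$. If $p<n$, the same holds with $f$ replaced by $-f$.

The proof is in Appendix B.1.

## 4 What pathological neurons can do

Pathological neurons of one sign can only build convex functions. They become useful through the following observation, in which $\omega$ is uniform on $S^{d-1}$.

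**Lemma 1 (Two ways to build a square).** For $x\in\Omega$,
$$|x|^2+d^2=d\;\mathbb E_\omega\int_{-\sqrt d}^{\sqrt d}|\omega\cdot x-t|\,dt. \tag{2}$$
Let $K\geq1$ be an integer and $\delta=1/K$. Let $u_m$ be the fractional part of $Kx^{(m)}$, and put $e(x)=\sum_{m=1}^d\big(u_m(1-u_m)-\tfrac16\big)$. Then
$$Q_K(x):=|x|^2+\delta^2e(x)=\text{affine}+\delta\sum_{m=1}^d\sum_{j=1}^{K-1}|x^{(m)}-j\delta|. \tag{3}$$

*Proof.* For (2), use $\int_{-R}^R|s-t|\,dt=s^2+R^2$ for $|s|\le R$. For (3), the piecewise linear interpolant of $s^2$ at the multiples of $\delta$ exceeds $s^2$ by $\delta^2u(1-u)$, and its slope jumps by $2\delta$ at each knot. ∎

Formula (2) puts positive weight on every hyperplane, while (3) uses only $d(K-1)$ hyperplanes. Subtracting (3) from (2) nearly cancels the function but leaves positive weight everywhere, and this weight can be lowered as well as raised. A few negative neurons therefore let all the positive ones act with either sign.

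**Data on a grid.** On the grid with spacing $\delta$, the error $e$ is constant and the cancellation is exact.

**Proposition 2.** Let the inputs be the $N=(K+1)^d$ points of $\{0,1/K,\dots,1\}^d$, and let $l_-\ge4N$. A component with reserve at least $d(K-1)$ interpolates all labels. A component with reserve less than $\lfloor K/2\rfloor$ does not.

**Approximating a target.** Let $g(x)=\int\cos(\zeta\cdot x+b(\zeta))\,d\nu(\zeta)$, where $\nu$ is a finite positive measure with $C_g=\int|\zeta|^2d\nu<\infty$. This is the Barron-type class of [12].

**Theorem 1.** For all $k\ge1$,
$$\inf_{f\in\mathcal F_k}\|f-g\|_{L^\infty(\Omega)}\le\frac{d^3C_g}{16\,k^2}.$$
If $g$ is not convex on $\Omega$, there is $a_g>0$ such that $\|f-g\|_{L^1(\Omega)}\ge a_gk^{-2}$ for all $k\ge1$ and $f\in\mathcal F_k$.

Both results are proved in Appendix B.2. Suppose that all pathological neurons are positive and their number tends to infinity. Then the best squared loss on a nonconvex Barron target settles at order $k^{-4}$, where $k$ is the number of the other neurons. For comparison, the known approximation rates on this class with $k$ neurons in total are $k^{-1/2-O(1/d)}$ [12, 16].

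## 5 Removing the obstruction on random data

On random inputs, the error in (3) acts like noise of size $k^{-2}$, which the positive neurons must absorb. Equivalently, at the cost of an error of order one, $k$ negative neurons release a total weight of order $k^2$. The next theorem shows that no arrangement of them releases much more.

Let $\mathcal P_n$ be the set of functions $A_0+\sum_{j=1}^n\operatorname{sign}(B_j)A_j$, where all $A_j$ and $B_j$ are affine. It has $O(n)$ parameters and contains every network with $n$ neurons.

**Theorem 2 (Markov-type inequality).** Let $0<\eta<1/4$, $k\geq1$ and $f\in\mathcal F_k$. Outside a set of volume at most $C\eta$, we can write $f=g+\sum_am_a|\ell_{v_a}|$ with $g\in\mathcal P_{2k}$, $m_a\ge0$ and
$$\sum_am_a\le C_{d,\eta}\;k^2\log^2(2k)\int_\Omega|f|.$$

The proof is in Appendix B.4. Fitting $N$ random signs takes a total weight of about $N^{1/2+3/(2d)}$. Equating this with $k^2$ suggests the exponent in our main result.

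**Theorem 3.** Let $d\ge3$, $\gamma=\frac14+\frac3{4d}$ and $\varepsilon>0$. Let $x_1,\dots,x_N$ be independent and uniform in $\Omega$, and let $\xi_1,\dots,\xi_N$ be independent uniform signs, independent of the inputs. With high probability, the following hold simultaneously for all $l$, all $c$ and all components $\mathcal C$ of $\mathcal H(c)$.

1. Suppose that $k(\mathcal C)\ge(d+3)N^\gamma\log N$ and $l_-\ge4N$. Then for every $y\in[-1,1]^N$, some $\theta\in\mathcal C$ satisfies $f(x_i;\theta)=y_i$ for all $i$, and $|f(\cdot;\theta)|\le N^4$ on $\Omega$.
2. Suppose that $k(\mathcal C)\le N^{\gamma-\varepsilon}$. Then every $\theta\in\mathcal C$ with $\int_\Omega|f(x;\theta)|\,dx\le\exp\big((\log N)^{3/2}\big)$ satisfies
$$L(\theta):=\frac1N\sum_{i=1}^N\big(f(x_i;\theta)-\xi_i\big)^2\ge1-\frac{C}{\log N}.$$

The two parts are proved in Appendices B.3 and B.5. Part 2 places no restriction on the width. The zero function has loss 1, so the best loss drops from nearly trivial to zero as the reserve crosses $N^{\gamma+o(1)}$.

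**Corollary 1.** Under the assumptions of Theorem 3, let $l_-\ge4N$. The least number of non-pathological neurons for which every component of $\mathcal H(c)$ interpolates all labels in $[-1,1]$, by functions bounded by $N^4$, is $N^{1/4+3/(4d)+o(1)}$ with high probability.

*Proof.* The smallest reserve is $l-l_-$. Apply both parts of Theorem 3. ∎

Thus $k$ non-pathological neurons, supported by enough pathological ones, memorize $k^{4d/(d+3)+o(1)}$ random labels. On their own they memorize $O(k\log k)$.

The size condition in part 2 holds automatically during training.

**Corollary 2.** On the event of Theorem 3, let $N$ be large, and run gradient flow for $L$ from a point $\theta_0$ in a component of reserve at most $N^{\gamma-\varepsilon}$. If $|\theta_0|$ and $t$ are at most $\exp((\log N)^{4/3})$, then $L(\theta(t))\ge1-C/\log N$.

*Proof.* The loss is locally Lipschitz and semialgebraic, so $\int_0^t|\dot\theta|^2=L(\theta_0)-L(\theta(t))$ [19]. Hence $|\theta(t)-\theta_0|^2\le tL(\theta_0)$. Since $|f(\cdot;\theta)|\le C(1+|\theta|^2)$ on $\Omega$, we get $|f(\cdot;\theta(t))|\le\exp(C(\log N)^{4/3})$. The trajectory stays in its component, so part 2 applies. ∎

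Without any size condition we obtain a weaker bound, proved in Appendix B.6.

**Proposition 3.** For the data of Theorem 3, with high probability, no component of reserve less than $C^{-1}(N/\log N)^{1/d}$ interpolates the labels $\xi_i$.

## 6 Conclusions

In a wide network, the damage done by the obstruction of [1] is governed by the reserve of the component. This agrees with the experiment of [1], where the number of non-pathological neurons mattered and their share did not. Pathological neurons are nevertheless far from useless. They lower the number of other neurons needed for $N$ random labels from about $N$ to $N^{1/4+3/(4d)+o(1)}$. On a grid they lower it to order $N^{1/d}$, so the arrangement of the inputs changes the exponent.

## 7 Limitations

The sharp lower bound concerns networks whose $L^1$ norm is at most $\exp((\log N)^{3/2})$. For larger networks we prove only Proposition 3, and we do not know whether enormous weights can lower the exponent.

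Theorem 3 does not cover $d=2$, and its constants depend on $d$. Our upper bounds show that a component contains a global minimum. They do not show that gradient flow finds it. We report no experiments.

## A Auxiliary lemmas

Throughout the appendices, $\lambda=\log N$ and $N$ is large.

### A.1 Ridge densities

We say that a function $u$ on $\Omega$ *has density* $\rho$ if $\rho$ is bounded and
$$u(x)=\text{affine}+\mathbb E_\omega\int_{-\sqrt d}^{\sqrt d}|\omega\cdot x-t|\,\rho(\omega,t)\,dt .$$
By (2), $|x|^2$ has density $d$. For every $C^2$ function $H$ of one variable and $|s|\le\sqrt d$, differentiating twice gives
$$H(s)=\text{affine}+\frac12\int_{-\sqrt d}^{\sqrt d}|s-t|\,H''(t)\,dt. \tag{4}$$

Fix a smooth radial function $\psi:\mathbb R^d\to[0,1]$ that equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$.

**Lemma 2.**

(i) There is a Lipschitz function $\phi$ with $|\phi(t)|\le C(1+|t|)^{-2}$ such that, for all $z$ and $r>0$, the function $\psi((x-z)/r)$ has density $r^{-2}\phi((t-\omega\cdot z)/r)$.

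(ii) Suppose that $u$ has a density with values in $[0,M]$. On any $N$ given points, $u$ agrees with an affine function plus at most $N+1$ positive terms. This function differs from $u$ by at most $CM$ on $\Omega$.

*Proof.* (i) Fourier inversion in polar coordinates gives $\psi(x)=\mathbb E_\omega H(\omega\cdot x)$. Here $H(t)$ is a constant multiple of $\int_{\mathbb R}|s|^{d-1}\hat\psi(se_1)e^{ist}ds$. The function $|s|^{d+1}\hat\psi(se_1)$ decays rapidly and has two integrable derivatives. So $\phi=H''/2$ is Lipschitz and has the stated decay. Now apply (4).

(ii) The vector of values of the integral at the $N$ points is the total mass of the density times an average of vectors $(|\omega\cdot x_i-t|)_{i\le N}$. By Carathéodory's theorem, this average is a convex combination of $N+1$ such vectors. The total mass is at most $CM$, so both the integral and its replacement are at most $CM$ on $\Omega$. ∎

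### A.2 Slabs

For unit vectors in $\mathbb R^{d+1}$, put $\operatorname{dist}(v,w)=\min\{|v-w|,|v+w|\}$. We have
$$\operatorname{vol}\{x\in\Omega:|\ell_v|\le r\}\le Cr,\qquad \operatorname{vol}\{x\in\Omega:|\ell_v|\le r,\ |\ell_w|\le r'\}\le\frac{Crr'}{\operatorname{dist}(v,w)}. \tag{5}$$
To see this, use the map $(x,s)\mapsto s(x,1)$ on $\Omega\times[1,2]$, whose Jacobian is at least 1. It sends these sets into the intersection of a fixed ball with one or two slabs. The sine of the angle between the two slabs is at least $\operatorname{dist}(v,w)/\sqrt2$.

### A.3 Sparse approximation and sampling

We use the following theorem of Siegel [16], due to Matoušek [15] for $d\ge4$. For every probability measure $\mu$ on $S^d$ and every $n\ge1$, there is a probability measure $\mu'$ supported on at most $n$ points such that
$$\sup_{z\in S^d}\Big|\int|v\cdot z|\,d(\mu-\mu')(v)\Big|\le Cn^{-\frac12-\frac3{2d}}=Cn^{-2\gamma}. \tag{6}$$

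Put $\Omega(\eta)=[\eta,1-\eta]^d$. An *$n$-region* is a cube $\Omega(\eta)$ with at most $n$ sets of the form $\{|\ell_v|\le r\}$ removed. Let $\mathcal A_n$ consist of the sets $\Omega\setminus R$, $R\cap\{g>t\}$ and $R\cap\{|g|>t\}$, where $R$ is an $n$-region, $g\in\mathcal P_n$ and $t\in\mathbb R$. Write $P_N(A)$ for the fraction of the inputs that lie in $A$.

**Lemma 3.** With high probability, for all $n\ge1$ and $A\in\mathcal A_n$,
$$\operatorname{vol}A\le2P_N(A)+\frac{Cn\lambda}N,\qquad P_N(A)\le2\operatorname{vol}A+\frac{Cn\lambda}N,\qquad\Big|\sum_{x_i\in A}\xi_i\Big|\le C\sqrt{Nn\lambda}.$$

*Proof.* The claims are trivial for $n>N$. For $n\le N$, we count the subsets that $\mathcal A_n$ cuts out of $2N$ points.

First fix the signs, at these points, of the $O(n)$ affine functions that define $R$ and that appear as the $B_j$. There are at most $N^{Cn}$ choices. The values of $g\pm t$ are then linear in the remaining $O(n)$ parameters, so they have at most $N^{Cn}$ sign patterns. The shatter coefficient therefore satisfies $S(2N)\le N^{Cn}$.

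The relative Vapnik–Chervonenkis inequalities [20, Theorem 5.1] state that, except with probability $2\alpha$, every set $A$ in the class satisfies
$$\operatorname{vol}A-P_N(A)\le2\sqrt{u\operatorname{vol}A},\qquad P_N(A)-\operatorname{vol}A\le2\sqrt{uP_N(A)},$$
where $u=(\log S(2N)+\log(4/\alpha))/N$. Taking $\alpha=N^{-2}$ and a union bound over $n$ gives the first two claims. The third follows from Hoeffding's inequality and a union bound, conditionally on the inputs. ∎

## B Proofs

### B.1 Proof of Proposition 1

In $\mathcal C$, at most $n+(l-l_-)=k$ output weights are negative. Since $2\sigma(z)=|z|+z$, the network belongs to $\mathcal F_k$.

For the converse, write (1) on $\Omega$ as a constant, plus positive ReLUs, minus at most $k$ ReLUs. The affine part costs one extra positive ReLU, which is chosen to be active on all of $\Omega$. There are at most $l_-/2\le p$ positive ReLUs. Assign them to the positive pathological neurons, and assign the negative ReLUs to the other $k$ neurons.

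It remains to meet the constraints $c_j$. To compute $\pm\sigma(v\cdot(x,1))$ with $v\neq0$, use input weights $v/a$ and output weight $\pm a$, where $a>0$ solves $|v|^2/a^2-a^2=c_j$. An unused neuron gets zero input weights and bias if $c_j<0$, and zero output weight otherwise. The signs of the pathological neurons are those of $\mathcal C$, so the resulting parameter lies in $\mathcal C$. The case $p<n$ is symmetric. ∎

### B.2 Proofs of Proposition 2 and Theorem 1

**Proposition 2.** By Lemma 2(i), any labels are interpolated by a combination $G$ of bumps of radius $1/K$, and $G$ has a density. For large $M$, the density of $G+M|x|^2$ is nonnegative. Replace this function on the grid using Lemma 2(ii), and subtract $MQ_K$. The result lies in $\mathcal F_{d(K-1)}$ and equals the labels up to an additive constant. Proposition 1 then applies.

For the lower bound, put alternating signs on one axis-parallel line of the grid, with $\lfloor K/2\rfloor$ interior local maxima. A function (1) that fits them fails to be convex between the two neighbors of each maximum. So some negative term has a kink in each of these disjoint open intervals. If $p<n$, use the opposite labels. ∎

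**Theorem 1.** Let $q(x)=\frac12\int(\zeta\cdot x)^2d\nu$. Then $g+q$ is a mixture of the functions $\cos(\zeta\cdot x+b)+\frac12(\zeta\cdot x)^2$, each of which is convex in $\zeta\cdot x$. By (4), $g+q$ is an affine function plus an integral of functions $|\omega\cdot x-t|$ against a finite positive measure. It is therefore a uniform limit of functions in $\mathcal F_0$.

Diagonalize $q=\frac12\sum_{m=1}^d\mu_m(u_m\cdot x)^2$, where $\mu_m\ge0$ and $\sum\mu_m=C_g$. Each $u_m\cdot x$ ranges over an interval of length at most $\sqrt d$. Interpolate its square linearly on $K=\lfloor k/d\rfloor+1$ equal pieces. After subtracting a constant, the error is at most $d/(8K^2)$.

This approximates $q$, using $d(K-1)\le k$ terms, within $dC_g/(16K^2)\le d^3C_g/(16k^2)$. Subtracting the approximation from $g+q$ proves the upper bound.

Now suppose that $g$ is not convex. Since $g$ is $C^2$, there are $a>0$, a direction $u$, and a cube in $\Omega$ of some side $s$, with an edge parallel to $u$, on which $\partial_u^2g\le-a$. On each segment of this cube parallel to $u$, the negative terms of $f$ have at most $k$ kinks. These divide the segment into at most $k+1$ intervals $I$.

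On each $I$, take the second difference of $f-g$ with step $|I|/4$ at a point in the middle half of $I$. It is at least $a|I|^2/16$. Integrating gives $4\int_I|f-g|\ge a|I|^3/32$. Finally $\sum|I|^3\ge s^3/(k+1)^2$, and we integrate over the segments. ∎

### B.3 Proof of Theorem 3, part 1

Put
$$h=N^{-1/d},\qquad r_0=N^{-\gamma}<h,\qquad K=\lceil N^\gamma\lambda\rceil,\qquad\delta=1/K.$$
Divide $\Omega$ into cubes of side $\delta$, and let $z_i$ be the center of the cube containing $x_i$. Define
$$r_i=\min\Big\{h,\ \tfrac12\min_{j\ne i}|z_i-z_j|\Big\}.$$
Call $i$ *good* if $r_i\ge r_0$, and *bad* otherwise.

For good $i$, let $\psi_i(x)=\psi((x-z_i)/r_i)$. The open balls $B(z_i,r_i)$ are disjoint. Since $r_0\ge\sqrt d\,\delta$, we have $\psi_i(x_i)=1$ and $\psi_i(x_j)=0$ for $j\ne i$.

**Step 1: few indices are bad.** A bad point has another input within distance $3r_0$. The expected number of bad points is thus at most $CN^{2-\gamma d}$. This is at most $CN^\gamma$, because $\gamma(d+1)\ge2$ for $d\ge3$. With high probability, at most $K$ indices are bad.

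**Step 2: counting in slabs.** We claim that, with high probability, for every $r=2^{-m}h\ge r_0$ with $m\geq0$ an integer, and for every slab $\{|\omega\cdot x-t|\le r\}$,
$$\#\{i\text{ good}:\ r/2<r_i\le r,\ z_i\text{ in the slab}\}\le C\,(N^2r^{d+1}+\lambda). \tag{7}$$

Use a grid of cubes of side $r$. The slab meets at most $Cr^{1-d}$ of them in $\Omega$. Each contains at most $C$ of the counted centers, because their balls are disjoint. For $r=h$ this proves (7), since $h^{1-d}=N^2h^{d+1}$.

For $r<h$, each counted $x_i$ has another input within distance $3r$. So the tenfold enlargement of the cube containing $z_i$ holds two inputs. Split the enlarged cubes into $C$ classes, each consisting of disjoint cubes. Among $J\le Cr^{1-d}$ cubes of one class, the probability that at least $u$ hold two inputs each is at most
$$\binom Ju\,(CN^2r^{2d})^u\le\Big(\frac{CN^2r^{d+1}}u\Big)^u .$$
This is at most $e^{-u}$ when $u$ is a large multiple of $N^2r^{d+1}+\lambda$. Every slab, restricted to $\Omega$, lies in one of $N^{O(1)}$ fixed slabs of twice the width. A union bound proves (7).

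**Step 3: absorbing the error of $Q_K$.** Let $G=\sum_{i\text{ good}}\delta^2e(x_i)\psi_i$. Then
$$Q_K(x_i)=|x_i|^2+G(x_i)\quad\text{for every good }i. \tag{8}$$
By Lemma 2(i), $G$ has density
$$\rho(\omega,t)=\delta^2\sum_{i\text{ good}}e(x_i)\,r_i^{-2}\,\phi\Big(\frac{t-\omega\cdot z_i}{r_i}\Big).$$

Condition on all the $z_i$, and assume (7). The $r_i$ are now fixed. The variables $e(x_i)$ are independent and bounded, and they have mean zero because $\int_0^1u(1-u)\,du=\frac16$.

Group the indices by the dyadic size $r$ of $r_i$, and then by the distance of $z_i$ from the hyperplane in units of $r$. The decay of $\phi$ and (7) give
$$\sum_{i\text{ good}}r_i^{-4}\phi\Big(\frac{t-\omega\cdot z_i}{r_i}\Big)^2\le C\sum_r\big(N^2r^{d-3}+\lambda r^{-4}\big)\le C\lambda\big(N^2h^{d-3}+r_0^{-4}\big)\le C\lambda N^{4\gamma}.$$
Here we used $d\ge3$ and $N^2h^{d-3}=N^{4\gamma}$.

Since $\delta^4\le N^{-4\gamma}\lambda^{-4}$, Hoeffding's inequality bounds the probability that $|\rho(\omega,t)|>1/2$ by $2e^{-\lambda^3/C}$. The function $\rho$ is $N^{O(1)}$-Lipschitz. A union bound over a net of size $N^{O(1)}$ shows that $|\rho|\le1$ everywhere, with high probability.

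**Step 4: fitting the good points.** Given $y\in[-1,1]^N$, let $G_y=\sum_{i\text{ good}}y_i\psi_i$. Its density is at most $CNr_0^{-2}\le CN^2$ in absolute value. With $M=N^3$, the function
$$F=G_y+M\big(|x|^2+G\big)$$
therefore has a density with values in $[0,CM]$, and $|F|\le CM$ on $\Omega$.

Let $\tilde F$ be its replacement from Lemma 2(ii). By (8), $\tilde F-MQ_K$ equals $y_i$ at every good point. It is bounded by $CM$, and it has at most $N+1$ positive terms and $d(K-1)$ negative terms.

**Step 5: fitting the bad points.** With high probability, the first coordinates of the inputs differ pairwise by at least $w=N^{-3}$. Correct the value at each bad $x_i$ by adding a multiple of the hat function
$$\frac{|s-w|+|s+w|-2|s|}{2w},\qquad s=x^{(1)}-x_i^{(1)}.$$
It equals 1 at $x_i$ and vanishes at all other inputs. Each correction adds at most two terms of each sign, and at most two hats are nonzero at any point.

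The final function interpolates $y$ and is bounded by $CN^3\le N^4$. It has at most $(d+2)K\le(d+3)N^\gamma\lambda$ negative terms and at most $2N-1$ positive terms. Proposition 1 places it in $\mathcal C$. If $p<n$, apply the construction to $-y$. ∎

### B.4 Proof of Theorem 2

Fix a function $f$ of the form (1). For $\tau>0$, call a unit vector $v$ *$\tau$-crowded* if, for some integer $m\ge1$, at least $m$ of the vectors $w_1,\dots,w_k$ lie at distance less than $m\tau$ from $v$.

**Covering the crowded vectors.** Consider all open balls $B(q,m\tau)$ that contain at least $m$ of the $w_j$. Select such balls one at a time, each time taking the largest $m$ for which the ball is disjoint from those already selected. This gives balls $B(q_b,n_b\tau)$ and disjoint index sets $J_b$, with $|J_b|=n_b$ and $w_j\in B(q_b,n_b\tau)$ for $j\in J_b$. In particular $\sum n_b\le k$.

The ball that witnesses a crowded $v$ meets a selected ball that is at least as large. Hence $\operatorname{dist}(v,q_b)<2n_b\tau$ for some $b$. Define the $k$-region
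$$R(\tau,\eta)=\Omega(\eta)\setminus\bigcup_b\big\{|\ell_{q_b}|\le2\sqrt{d+1}\,n_b\tau\big\}.$$
By (5), its complement in $\Omega$ has volume at most $C(\eta+k\tau)$.

Call a positive term of $f$ *$(\tau,\eta)$-exposed* if $v_a$ is not $\tau$-crowded and its hyperplane meets $\Omega(\eta)$. Let $M(\tau,\eta)$ be the sum of the weights $m_a$ of these terms.

A term whose hyperplane misses $\Omega(\eta)$ is affine there. If $v_a$ is crowded, then on $R(\tau,\eta)$ we have $|\ell_{v_a}|=\pm\operatorname{sign}(\ell_{q_b})\ell_{v_a}$ for its ball $b$, with a fixed choice of $\pm$. Collecting the crowded terms ball by ball gives
$$f=g+\sum_{a\text{ exposed}}m_a|\ell_{v_a}|\quad\text{on }R(\tau,\eta),\qquad g\in\mathcal P_{2k}. \tag{9}$$

**Lemma 4.** There is a constant $C_0\geq2$, depending only on $d$, with the following property. Let $\eta\geq0$, $\beta>0$, $\eta+\beta<1/2$ and $0<\tau\le\beta/2$. Let $\Lambda\ge C_0\beta^{1-d}\log(2k)$, and let $Z$ be a measurable set with $\operatorname{vol}Z\le\beta^{d-1}\tau/C_0$. Then
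$$M(\Lambda\tau,\eta+\beta)\le C\beta^{1-d}\tau^{-2}\int_{R(\tau,\eta)\setminus Z}|f| .$$

*Proof.* Measure pairs $(y,u)$ by Lebesgue measure in $y$ and by the uniform probability on the ball $|u|\le\tau$. Call a pair *clean* if:

- the segment $[y-u,y+u]$ lies in $R(\tau,\eta)$;
- the segment meets no hyperplane $\{\ell_{w_j}=0\}$;
- none of $y$, $y+u$, $y-u$ lies in $Z$.

Write $v_a=(\omega_a,b_a)$. On a clean segment the negative terms are affine, so
$$f(y+u)+f(y-u)-2f(y)=2\sum_am_a\big(|\omega_a\cdot u|-|\ell_{v_a}(y)|\big)_+ . \tag{10}$$
The integral of the left side over the clean pairs is at most $4\int_{R(\tau,\eta)\setminus Z}|f|$. Every summand on the right is nonnegative. It therefore suffices to show that each $(\Lambda\tau,\eta+\beta)$-exposed term contributes at least $m_a\beta^{d-1}\tau^2/C$.

Fix such a term, with vector $v=(\omega,b)$, and a point $y_0\in\Omega(\eta+\beta)$ on its hyperplane. Since $|b|\le\sqrt d\,|\omega|$, we have $|\omega|\ge(d+1)^{-1/2}$. Consider the pairs with
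$$|y-y_0|\le\beta/2,\qquad|\ell_v(y)|\le|\omega|\tau/4,\qquad|\omega\cdot u|\ge|\omega|\tau/2 .$$
They have measure at least $\beta^{d-1}\tau/C$, and their segments lie in $\Omega(\eta)$. On each of them, the bracket in (10) is at least $\tau/C$. We show that at least half of them are clean.

If a segment meets the hyperplane of $w_j$, then $|\ell_{w_j}(y)|\le\tau$. If it meets the removed slab $b$, then $|\ell_{q_b}(y)|\le Cn_b\tau$. By (5), the pairs under consideration that are not clean have measure at most
$$C\tau^2\Big(\sum_j\frac1{\operatorname{dist}(v,w_j)}+\sum_b\frac{n_b}{\operatorname{dist}(v,q_b)}\Big)+3\operatorname{vol}Z. \tag{11}$$

As $v$ is not $\Lambda\tau$-crowded, the $m$-th nearest $w_j$ is at distance at least $m\Lambda\tau$ from $v$. So the first sum is at most $(1+\log k)/(\Lambda\tau)$.

For the same reason, some $j\in J_b$ has $\operatorname{dist}(v,w_j)\ge n_b\Lambda\tau$. Hence $\operatorname{dist}(v,q_b)\ge(\Lambda-1)n_b\tau\ge n_b\tau$. It follows that $\operatorname{dist}(v,w_j)\le2\operatorname{dist}(v,q_b)$ for every $j\in J_b$. The sets $J_b$ are disjoint, so the second sum is at most twice the first.

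Thus (11) is at most $C\tau\log(2k)/\Lambda+3\operatorname{vol}Z$. For large $C_0$, this is at most half the measure of the pairs considered. ∎

To prove Theorem 2, apply Lemma 4 with margin $0$, with $Z=\emptyset$, and with
$$\beta=\eta,\qquad\Lambda=C_0\eta^{1-d}\log(2k),\qquad\tau=\frac{\eta}{k\Lambda}.$$
This gives $M(\eta/k,\eta)\le C_{d,\eta}k^2\log^2(2k)\int_\Omega|f|$. Now use (9) on $R(\eta/k,\eta)$. ∎

### B.5 Proof of Theorem 3, part 2

Work on the event of Lemma 3. We may assume $\varepsilon<\gamma$. By Proposition 1, after changing the signs of $f$ and $\xi$ if necessary, $f\in\mathcal F_k$ with $k=\lfloor N^{\gamma-\varepsilon}\rfloor$. We may also assume that the loss is at most 1, so that
$$\frac1N\sum_i|f(x_i)|\le2. \tag{12}$$

Theorem 2 alone is not enough, because $f$ may be huge between the inputs. We show that the exposed weight controls $f$ between the inputs, and combine this repeatedly with Lemma 4.

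**Step 1: from the inputs to the integral.** Fix $\tau$ and $\eta$, and write $R=R(\tau,\eta)$ and $M=M(\tau,\eta)$. By (9) and (6), for every $t>0$ there is $g_t\in\mathcal P_{n(t)}$ with
$$|f-g_t|\le t/4\ \text{ on }R,\qquad n(t)\le C\big(k+(M/t)^{1/(2\gamma)}\big). \tag{13}$$
Applying Lemma 3 to $R\cap\{|g_t|>3t/4\}$ gives
$$\operatorname{vol}\{x\in R:|f|>t\}\le2P_N\{|f|>t/2\}+\frac{C_1\lambda}N\big(k+(M/t)^{1/(2\gamma)}\big),$$
where $C_1$ depends only on $d$.

Let $Z\subset R$ be a set of volume $2C_1k\lambda/N$ on which $|f|$ takes its largest values. If $R$ has smaller volume, take $Z=R$. Then
$$\int_{R\setminus Z}|f|=\int_0^\infty\big(\operatorname{vol}\{x\in R:|f|>t\}-\operatorname{vol}Z\big)_+\,dt .$$

By (12), the term involving $P_N$ contributes at most 8. For $t\ge M$, the other terms are cancelled by $\operatorname{vol}Z$. Put $t_0=MN^{-2\gamma}$. The range $t\le t_0$ contributes at most $t_0$. For $t_0\le t\le M$, the inequality $2\gamma\le1$ gives $(M/t)^{1/(2\gamma)}\le Nt_0/t$. Altogether,
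$$\int_{R\setminus Z}|f|\le8+C\lambda^2N^{-2\gamma}M,\qquad\operatorname{vol}Z\le\frac{Ck\lambda}N. \tag{14}$$

**Step 2: iteration.** Put $T=\lceil\lambda^{2/3}\rceil$, $\beta=\lambda^{-2}$ and $\Lambda=\lambda^{2d}$. For $0\le i\le T+1$, define
$$\tau_i=\frac1{k\lambda\Lambda^i},\qquad\eta_i=(T+1-i)\beta,\qquad M_i=M(\tau_i,\eta_i).$$
Since $\Lambda^{T+1}=N^{o(1)}$, we have $\tau_i=N^{-\gamma+\varepsilon-o(1)}$, uniformly in $i$.

The hypotheses of Lemma 4 hold at $(\tau_{i+1},\eta_{i+1})$ with the set $Z$ from Step 1. Indeed, $\Lambda\ge C_0\beta^{1-d}\log(2k)$. Also $\operatorname{vol}Z\le N^{\gamma-\varepsilon-1+o(1)}$, which is much smaller than $\beta^{d-1}\tau_{i+1}$ because $2\gamma\le1$. Combining Lemma 4 with (14) gives, for $i<T$,
$$M_i\le N^{2\gamma-2\varepsilon+o(1)}\big(1+N^{-2\gamma}M_{i+1}\big)\le N^{2\gamma-\varepsilon}+N^{-\varepsilon}M_{i+1}.$$

Lemma 4 with $Z=\emptyset$ gives $M_T\le N^{2\gamma}\int_\Omega|f|\le N^{2\gamma}e^{\lambda^{3/2}}$. Since $N^{-\varepsilon T}\le e^{-\varepsilon\lambda^{5/3}}$, we conclude that
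$$M_0\le2N^{2\gamma-\varepsilon}+N^{-\varepsilon T}M_T\le3N^{2\gamma-\varepsilon}.$$

**Step 3: correlation with the labels.** Let $R=R(\tau_0,\eta_0)$. Its complement has volume at most $C/\lambda$. By Lemma 3, it contains at most $CN/\lambda$ inputs.

By (13) with $t=1/\lambda$, the function $f$ is within $1/\lambda$ on $R$ of some $g\in\mathcal P_n$, with $n\le N^{1-\varepsilon/2}$. Let a bar denote clipping to $[-1,1]$. We have $\bar g=-1+\int_{-1}^1\mathbf 1[g>t]\,dt$, so the last inequality of Lemma 3 gives
$$\Big|\sum_{x_i\in R}\xi_i\,\bar g(x_i)\Big|\le C\sqrt{Nn\lambda}\le N/\lambda .$$
Hence $\sum_i\xi_i\bar f(x_i)\le CN/\lambda$. Finally,
$$\big(f(x_i)-\xi_i\big)^2\ge\big(\bar f(x_i)-\xi_i\big)^2\ge1-2\xi_i\bar f(x_i).$$
Averaging over $i$ gives $L(\theta)\ge1-C/\lambda$. ∎

### B.6 Proof of Proposition 3

Divide $\Omega$ into $m^d$ equal cubes, with $m=\lfloor(N/(C\lambda))^{1/d}\rfloor$, and divide each cube into $3^d$ equal subcubes. If $C$ is large, then with high probability every subcube contains inputs with both labels.

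A hyperplane meets at most $Cm^{d-1}$ of the cubes. If $f\in\mathcal F_k$ and $k<m/C$, some cube is met by none of the hyperplanes of the negative terms, so $f$ is convex on that cube.

Choose an input labeled $+1$ in its central subcube, and an input labeled $-1$ in each of its $2^d$ corner subcubes. Every orthant around the first point contains one of the others, so the first point lies in their convex hull. A convex function cannot take these values. For $-\mathcal F_k$, exchange the two labels. ∎
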